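# Sharp error bounds for Lipschitz vector inverse quasi-variational inequalities with a degenerate monotonicity margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known error bounds for generalized multivalued vector inverse quasi-variational inequalities need a uniformly positive margin between the monotonicity of the data and the speed of the moving set. We replace this constant by a function and estimate the error through the measure $V(c)$ of the set where that function is below $c$. We work in $\mathbb R^n$, along fixed selections of the multivalued mappings, with Lipschitz operators and a projection that depends on the state in a Lipschitz way.

For strictly monotone couples with $V(c)=O(c^q)$ as $c\downarrow0$, where $q>(n-1)/2$, we prove a global error bound whose exponent at small residuals is $(2q+1-n)/(2q+1+n)$. The threshold and the exponent are both optimal. When the associated Minty mappings have Lipschitz inverses, we prove a bound under the sole further condition that $V(c)$ is finite for some $c>0$. It contains an additive term if the margin is negative on a set of positive measure. For nonnegative margins it is optimal, up to a constant factor, for every prescribed majorant of $V$. No common solution of the component problems is assumed.

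## 1. Introduction

Quasi-variational inequalities describe equilibria whose constraints depend on the state. Vector versions, which go back to Giannessi [10], allow several criteria. In inverse versions, which arise for instance in road pricing, the constraint is imposed on an output $p(x)$. An error bound turns a computable gap function into an estimate of the distance to the solution set.

Solodov [15] obtained such bounds for generalized mixed variational inequalities. Aussel, Gupta and Mehra [2] treated inverse quasi-variational inequalities, and Li and Zou [12] treated their mixed form. Vector problems were studied by Sun and Chai [16], and set-valued vector inverse problems by Chang et al. [5] and in [1].

The main result of [1], Theorem 3.2, is as follows (see Remark 3.4 for the reading of its hypotheses). Let $p$ be $\ell$-Lipschitz. Let the $i$-th operator $A_i$ be $L_i$-Lipschitz, let $(A_i,p)$ be a strongly monotone couple with modulus $\mu_i$, and let the projection onto the moving set be $\kappa_i$-Lipschitz in the state. If the component problems have a common solution and
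$$c_i:=\rho\mu_i-\kappa_i(\ell+\rho L_i)>0\qquad(i=1,\dots,m),\tag{1}$$
then the error is at most $\max_i(\ell+\rho L_i)/c_i$ times the residual. Uniform smallness conditions also underlie the well-posedness results of Nesterov and Scrimali [14] and Wachsmuth [18], and the later work [7, 11] on inverse problems. Hölder error bounds are classical when a power-type monotonicity inequality is assumed for all pairs of points [9, Theorem 2.3.3].

The purpose of this paper is to determine what remains when (1) fails. We define a pointwise version of $c_i$, the *margin*, and restrict only the measure of the sets where it is small. Their position is arbitrary, and they may be dense. Under the Lipschitz assumption (L) below, we prove three results.

- Theorem 3.2 assumes that the mappings $p+\rho A_i$ are injective and that $V(c)=O(c^q)$ with $q>(n-1)/2$. It gives solvability and a global Hölder error bound. The theorem of [1] is the case in which $V$ vanishes near $0$.
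- Theorem 3.3 assumes that these mappings have Lipschitz inverses. It gives a bound at every level $c>0$ with $V(c)<\infty$, and the margin may change sign.
- Theorem 3.5 shows that these estimates are sharp in every dimension.

Several ideas in the proofs are borrowed. The change of variables $p+\rho A_i$ is Minty's [13]. Weighted gap functions are a standard scalarization device; see [6]. Step 2 in the proof of Theorem 3.2 is Morrey's averaging argument applied to an inverse mapping, in the spirit of Ball [3]. Thin tubes around a degenerate segment are used to prove strict convexity for the Monge–Ampère equation [4, 17]. Lemma 2.4 plays that role here for mappings that need not be gradients.

## 2. Preliminaries

We write $B(a,\varepsilon)$ for an open Euclidean ball, $|E|$ for Lebesgue outer measure, $\mathcal H^1$ for one-dimensional Hausdorff measure, and $\operatorname{avg}$ for a Lebesgue mean value.

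Let $\Omega,\mathcal F,\mathcal T:\mathbb R^n\to2^{\mathbb R^n}$ have nonempty closed convex values. Let $p,P_i,Q_i:\mathbb R^n\to\mathbb R^n$, and let $\zeta_i:\mathbb R^n\to\mathbb R$ be convex, $i=1,\dots,m$. The problem GVIMQVI of [1] is to find $\bar x$, $\bar u\in\mathcal F(\bar x)$ and $\bar v\in\mathcal T(\bar x)$ such that $p(\bar x)\in\Omega(\bar x)$ and
$$\big(\langle P_i(\bar u)+Q_i(\bar v),y-p(\bar x)\rangle+\zeta_i(y)-\zeta_i(p(\bar x))\big)_{i=1}^m\notin-\operatorname{int}\mathbb R^m_+\quad\forall y\in\Omega(\bar x).\tag{2}$$
The feasibility condition $p(\bar x)\in\Omega(\bar x)$ is the one used in the proofs of [1]. We denote the set of solutions $\bar x$ by $\mathrm{sol}$.

**Special cases.** For $m=1$ and single-valued data, (2) is the problem of [12]. If also $\zeta_1=0$, it is the problem of [2]. If moreover $p$ is the identity $I$, it is the classical quasi-variational inequality.

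Fix $\rho>0$ and selections $u(x)\in\mathcal F(x)$, $v(x)\in\mathcal T(x)$, and put $A_i=P_i\circ u+Q_i\circ v$. For $\lambda$ in the unit simplex $\Sigma\subset\mathbb R^m$, define
$$A_\lambda=\sum_i\lambda_iA_i,\qquad \zeta_\lambda=\sum_i\lambda_i\zeta_i,\qquad H_\lambda=p+\rho A_\lambda,\qquad Z_\lambda=p-\rho A_\lambda,$$
$$\Pi^\lambda_xz=\operatorname*{argmin}_{y\in\Omega(x)}\Big\{\tfrac12\|y-z\|^2+\rho\zeta_\lambda(y)\Big\},\qquad R_\lambda(x)=p(x)-\Pi_x^\lambda Z_\lambda(x).$$
We call $H_\lambda$ the Minty mapping.

The couple $(A_\lambda,p)$ is *strictly monotone* if $\langle A_\lambda(x)-A_\lambda(y),p(x)-p(y)\rangle>0$ for $x\ne y$. It is *strongly monotone* with modulus $\mu>0$ if this product is at least $\mu\|x-y\|^2$. Note that
$$\|H_\lambda(x)-H_\lambda(y)\|^2\ge4\rho\langle A_\lambda(x)-A_\lambda(y),p(x)-p(y)\rangle.\tag{3}$$

**Lemma 2.1** ([19]; [1, Lemma 2.4]). *A point $w\in\Omega(x)$ equals $\Pi^\lambda_xz$ if and only if*
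$$\langle w-z,y-w\rangle+\rho\zeta_\lambda(y)-\rho\zeta_\lambda(w)\ge0\qquad\forall y\in\Omega(x).$$

Adding two such inequalities gives $\|\Pi_x^\lambda z-\Pi_x^\lambda z'\|^2\le\langle\Pi_x^\lambda z-\Pi_x^\lambda z',z-z'\rangle$. Equivalently, $\frac12I-\Pi^\lambda_x$ is $\frac12$-Lipschitz.

Fix a nonempty set of weights $W\subset\Sigma$. The setting of [1] corresponds to the set of vertices. We assume the following throughout.

**(L)** There is $\Lambda>0$ such that, for every $\lambda\in W$, the mappings $H_\lambda$ and $Z_\lambda$ are $\Lambda$-Lipschitz and
$$\|\Pi_y^\lambda Z_\lambda(y)-\Pi_x^\lambda Z_\lambda(y)\|\le\Lambda\|y-x\|\qquad\forall x,y\in\mathbb R^n.$$

The constant $\Lambda$ need not be small.

**Definition 2.2.** The local speed of the moving set is
$$\kappa_\lambda(x)=\limsup_{y\to x}\frac{\|\Pi_y^\lambda Z_\lambda(y)-\Pi_x^\lambda Z_\lambda(y)\|}{\|y-x\|}.$$
The *margin*, defined almost everywhere by Rademacher's theorem, is
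$$M_\lambda(x)=\min_{\|h\|=1}\tfrac12\|DH_\lambda(x)h\|\Big(\|DH_\lambda(x)h\|-\|DZ_\lambda(x)h\|-2\kappa_\lambda(x)\Big).$$
For $c\ge0$ we put
$$V(c)=\sup_{\lambda\in W}|\{x:M_\lambda(x)<c\}|.$$

Since $\frac12a(a-b)\ge\frac14(a^2-b^2)$, the margin dominates the pointwise form of (1):
$$M_\lambda(x)\ge\min_{\|h\|=1}\Big\{\rho\langle DA_\lambda(x)h,Dp(x)h\rangle-\kappa_\lambda(x)\|DH_\lambda(x)h\|\Big\}.\tag{4}$$
In the proofs we omit the index $\lambda$ when it is fixed.

**Lemma 2.3.** *For $\lambda\in W$, the mapping $R_\lambda$ is $2\Lambda$-Lipschitz. For almost every $x$ and all $h$,*
$$\langle DR_\lambda(x)h,DH_\lambda(x)h\rangle\ge M_\lambda(x)\|h\|^2.$$
*If also $M_\lambda(x)>0$, then $\|DR_\lambda(x)h\|\le\|DH_\lambda(x)h\|$.*

*Proof.* We have $R(y)-\frac12H(y)=\frac12Z(y)-\Pi_yZ(y)$. Hence
$$\big\|R(y)-R(x)-\tfrac12(H(y)-H(x))\big\|\le\tfrac12\|Z(y)-Z(x)\|+\|\Pi_yZ(y)-\Pi_xZ(y)\|.$$
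This gives the Lipschitz bound. At a point where $H,Z,R$ are differentiable, it also gives
$$\|DRh-\tfrac12DHh\|\le\tfrac12\|DZh\|+\kappa(x)\qquad(\|h\|=1).$$
The first inequality of the lemma follows by the Cauchy–Schwarz inequality. If $M(x)>0$, the right side of the last display is less than $\frac12\|DHh\|$, which gives the second. ∎

The next lemma shows that, on average, displacing the inner part of a segment by $\varepsilon$ costs only $O(\varepsilon^2)$ in the monotonicity product of a monotone Lipschitz mapping. This quadratic cost produces the threshold $(n-1)/2$.

**Lemma 2.4.** *Let $G:\mathbb R^n\to\mathbb R^n$ be $L$-Lipschitz, and put $J(a,b)=\langle G(a)-G(b),a-b\rangle$. Suppose that $\nu\ge0$ and $J(a,b)\ge-\nu\|a-b\|$ for all $a,b$. Then, for all $w,h\in\mathbb R^n$ and $\varepsilon>0$,*
$$\operatorname*{avg}_{a\in B(w+h/4,\,\varepsilon)}J(a+h/4,a)\le\tfrac14J(w+h,w)+2L\varepsilon^2+2\nu(\|h\|+\varepsilon).$$

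*Proof.* Put $f=\langle G,h\rangle$ and $w_t=w+th$, and let $\bar f(t)$ be the mean of $f$ on $B(w_t,\varepsilon)$. For $0<t<1$ and $\|\xi\|<\varepsilon$,
$$J(w_t+\xi,w)+J(w_t-\xi,w)=t\big[f(w_t+\xi)+f(w_t-\xi)-2f(w)\big]+\langle G(w_t+\xi)-G(w_t-\xi),\xi\rangle.$$
The left side is at least $-2\nu(t\|h\|+\varepsilon)$, and the last term is at most $2L\varepsilon^2$. Averaging over $\xi$ gives
$$\bar f(t)\ge f(w)-\nu\|h\|-\frac{L\varepsilon^2+\nu\varepsilon}{t}.$$
Exchanging the two endpoints gives
$$\bar f(t)\le f(w+h)+\nu\|h\|+\frac{L\varepsilon^2+\nu\varepsilon}{1-t}.$$
The mean value in the statement equals $\frac14\big(\bar f(\frac12)-\bar f(\frac14)\big)$, and $f(w+h)-f(w)=J(w+h,w)$. The assertion follows. ∎

We shall use two standard facts.

- By invariance of domain, a continuous injection of $\mathbb R^n$ into itself is a homeomorphism onto an open set. It is therefore onto if its range is closed.
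- By the coarea formula [8, Section 3.4], if $\Theta:\mathbb R^n\to\mathbb R^{n-1}$ is $\Lambda$-Lipschitz and $E$ is a Borel set, then
$$\int_{\mathbb R^{n-1}}\mathcal H^1(E\cap\Theta^{-1}(\xi))\,d\xi\le\Lambda^{n-1}|E|.\tag{5}$$
For $n=1$ this is trivial, with $\mathbb R^0$ a point of mass one.

## 3. The residual gap functions

Define
$$r_\rho(x)=\inf_{\lambda\in W}\|R_\lambda(x)\|.$$
When $W$ is the set of vertices, this is the residual of [1].

**Proposition 3.1.** *The triple $(x,u(x),v(x))$ solves (2) if and only if $R_\lambda(x)=0$ for some $\lambda\in\Sigma$.*

*Proof.* Put $f_i(y)=\langle A_i(x),y-p(x)\rangle+\zeta_i(y)-\zeta_i(p(x))$. By Lemma 2.1, $R_\lambda(x)=0$ means that $p(x)\in\Omega(x)$ and $\sum_i\lambda_if_i\ge0$ on $\Omega(x)$. This implies (2).

Conversely, (2) says that the convex set $(f_1,\dots,f_m)(\Omega(x))+\mathbb R_+^m$ misses $-\operatorname{int}\mathbb R^m_+$. A separating functional, once normalized, is the required $\lambda$. ∎

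We now state the main result.

**Theorem 3.2.** *Assume (L). Let $H_\lambda$ be injective for each $\lambda\in W$; by (3), this holds if the couples $(A_i,p)$ are strictly monotone. Suppose that*
$$V(c)\le Kc^q\qquad(0<c\le c_0),\tag{6}$$
*where $K\ge0$, $c_0>0$ and $q>(n-1)/2$. Put*
$$\gamma=\frac{2q+1-n}{2q+1+n}.$$
*Then each $R_\lambda$, $\lambda\in W$, has exactly one zero, and for all $x\in\mathbb R^n$,*
$$d(x,\mathrm{sol})\le C\max\Big\{\frac{\Lambda r_\rho(x)}{c_0},\ (K\Lambda^{n-1})^{\frac2{2q+1+n}}\big(\Lambda r_\rho(x)\big)^\gamma\Big\}.\tag{7}$$
*The constant $C$ depends only on $n$ and $q$. If $K=0$, one may take $C=1$.*

*Proof.* Fix $\lambda\in W$. The set $O=H(\mathbb R^n)$ is open, and $g=H^{-1}$ is continuous on $O$. Put $G=R\circ g$ and $J(a,b)=\langle G(a)-G(b),a-b\rangle$. Set
$$\theta=1-\frac n{2q+1}\in(0,1),\qquad K_1=(K\Lambda^{n-1})^{\frac1{2q+1}},\qquad\psi(\varepsilon)=\max\Big\{\frac{\varepsilon}{\sqrt{c_0}},\,K_1\varepsilon^\theta\Big\}.$$
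Then $\psi(t\varepsilon)\le t^\theta\psi(\varepsilon)$ for $0\le t\le1$. Below, $C$ depends only on $n,q$ and may change from line to line.

*Step 1: preimages of segments.* By (6) and Lemma 2.3, there is a Borel null set $N$ outside which $H,R$ are differentiable, $M>0$, and both inequalities of that lemma hold. For $0<c\le c_0$, choose a Borel set $E_c\supset\{M<c\}$ with $|E_c|\le Kc^q$.

Fix $h\ne0$. Let $e=h/\|h\|$, and let $\pi$ be the orthogonal projection onto $e^\perp$. Apply (5) to $\Theta=\pi\circ H$, with $E=N$ and with $E$ a ball of integer radius. It follows that, for almost every $\xi\in e^\perp$, the fibre $\Theta^{-1}(\xi)$ has locally finite $\mathcal H^1$-measure and meets $N$ in an $\mathcal H^1$-null set.

Suppose that $[w,w+h]\subset O$ and that $\pi w$ is such a value $\xi$. Then $\Gamma=g([w,w+h])$ is a simple arc of finite $\mathcal H^1$-measure, so it is rectifiable. Let $z(s)$ be its arclength parametrization starting at $g(w)$. Write
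$$H(z(s))=w+t(s)e,\qquad f(s)=\langle R(z(s)),e\rangle.$$
The functions $t$ and $f$ are Lipschitz, and $t$ is increasing. For almost every $s$ we have $z(s)\notin N$. The chain rule and Lemma 2.3 then give
$$f'(s)t'(s)\ge M(z(s))>0,\qquad\|(R\circ z)'(s)\|\le t'(s).$$
In particular $f'>0$ almost everywhere. Integration yields
$$\|G(w+h)-G(w)\|\le\|h\|,\qquad0\le J(w+h,w)\le\|h\|^2.\tag{8}$$
By continuity, (8) holds for every segment contained in $O$.

For the arcs just considered, the Cauchy–Schwarz inequality gives
$$\sqrt c\,\mathcal H^1(\Gamma\setminus E_c)\le\int\sqrt{f't'}\,ds\le\Big(\int f'\,ds\int t'\,ds\Big)^{1/2}=J(w+h,w)^{1/2}.$$
Therefore
$$\|g(w+h)-g(w)\|\le\sqrt{J(w+h,w)/c}+\mathcal H^1\big(E_c\cap\Theta^{-1}(\pi w)\big).\tag{9}$$

Now let $B$ be a ball of radius $\varepsilon$ such that $B+[0,1]h\subset O$ and $\operatorname{avg}_{w\in B}J(w+h,w)\le16\varepsilon^2$. Every line meets $B$ in length at most $2\varepsilon$. Averaging (9) and using Jensen's inequality and (5), we obtain
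$$\operatorname*{avg}_{w\in B}\|g(w+h)-g(w)\|\le C\Big(\frac\varepsilon{\sqrt c}+K\Lambda^{n-1}c^q\varepsilon^{1-n}\Big).$$
Choose $c$ so that $\varepsilon/\sqrt c=\psi(\varepsilon)$. Then $c\le c_0$ and $K\Lambda^{n-1}c^{q+1/2}\le\varepsilon^n$, so the second term is at most the first. For such $B$ and $h$ we have proved
$$\operatorname*{avg}_{w\in B}\|g(w+h)-g(w)\|\le C\psi(\varepsilon).\tag{10}$$
By (8), the condition on $J$ is automatic when $\|h\|\le4\varepsilon$.

*Step 2: the mapping $H$ is onto.* Let $g_{a,\varepsilon}$ be the mean of $g$ on $B(a,\varepsilon)$. If $B(a,3\varepsilon)\subset O$, then (10) gives
$$\|g_{a,\varepsilon}-g_{a,\varepsilon/2}\|\le2^n\operatorname*{avg}_{\|h\|<2\varepsilon}\ \operatorname*{avg}_{w\in B(a,\varepsilon/2)}\|g(w+h)-g(w)\|\le C\psi(\varepsilon).$$
Sum this over the radii $2^{-j}\varepsilon$. Since $\theta>0$ and $g$ is continuous,
$$\|g(a)-g_{a,\varepsilon}\|\le C\psi(\varepsilon).\tag{11}$$
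Combining (10) and (11) with $\varepsilon=\|a-b\|$, we find
$$\|g(a)-g(b)\|\le C\psi(\|a-b\|)\quad\text{whenever }B(a,4\|a-b\|)\subset O.$$

Suppose that $O\ne\mathbb R^n$. Take $a_0\in O$ and a point $a_*\notin O$ nearest to $a_0$, and put $a_j=a_*+(3/4)^j(a_0-a_*)$. The last estimate applies to each pair $a_j,a_{j+1}$, so $g(a_j)$ is a Cauchy sequence. Its limit is mapped by $H$ to $a_*$, a contradiction.

Thus $O=\mathbb R^n$. By (8), $G$ is monotone and $1$-Lipschitz on $\mathbb R^n$.

*Step 3: an estimate by the monotonicity product.* Suppose that $\varepsilon>0$ and $J(w+h,w)\le\varepsilon^2$. Lemma 2.4, with $L=1$ and $\nu=0$, shows that (10) applies to the ball $B(w+h/4,\varepsilon)$ and the vector $h/4$. Using (11) at both ends, we get
$$\|g(w+h/2)-g(w+h/4)\|\le C\psi(\varepsilon).$$
The function $t\mapsto\langle G(w+th),h\rangle$ is nondecreasing, so $J(w+2^{-j}h,w)\le2^{-j}\varepsilon^2$. We may therefore replace $(h,\varepsilon)$ by $(2^{-j}h,2^{-j/2}\varepsilon)$ and sum over $j\ge0$. This gives
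$$\|g(w+h/2)-g(w)\|\le C\sum_{j\ge0}2^{-j\theta/2}\psi(\varepsilon)\le C\psi(\varepsilon).$$
The same estimate holds from the endpoint $w+h$. Letting $\varepsilon^2\downarrow J(w+h,w)$ and returning to the original variables, we obtain
$$\|x-y\|\le C\psi\Big(\langle R(x)-R(y),H(x)-H(y)\rangle^{1/2}\Big)\qquad\forall x,y.\tag{12}$$

*Step 4: the error bound.* Put $d=\|x-y\|$ and $r=\|R(x)-R(y)\|$. The inner product in (12) is at most $\Lambda rd$. Hence $d\le C\sqrt{\Lambda rd/c_0}$ or $d\le CK_1(\Lambda rd)^{\theta/2}$, and so
$$d\le C\max\Big\{\frac{\Lambda r}{c_0},\ K_1^{\frac2{2-\theta}}(\Lambda r)^{\frac\theta{2-\theta}}\Big\}.\tag{13}$$
Thus $R$ is injective and has closed range, so it is bijective. Its zero belongs to $\mathrm{sol}$ by Proposition 3.1. Take this zero as $y$ in (13), note that $\theta/(2-\theta)=\gamma$, and pass to the infimum over $\lambda\in W$. This proves (7).

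If $K=0$, the last term of (9), with $c=c_0$, vanishes for almost every $w$. By continuity, $c_0d^2\le\langle R(x)-R(y),H(x)-H(y)\rangle\le\Lambda rd$. This gives $C=1$. ∎

Next we allow an arbitrary function $V$ and a margin of either sign. For this we assume that, for some $\beta>0$,
$$\|H_\lambda(x)-H_\lambda(y)\|\ge\beta\|x-y\|\qquad\forall x,y\in\mathbb R^n,\ \lambda\in W.\tag{14}$$
This condition does not involve $\Omega$. By (3), it holds for strongly monotone couples. It also holds if $p=I$ and the $A_i$ are monotone, or if $p=I$ and $\rho\max_i\operatorname{Lip}A_i<1$.

**Theorem 3.3.** *Assume (L) and (14). Let $c>0$ be such that $V(c)<\infty$. Then $\mathrm{sol}\neq\emptyset$, and for all $x\in\mathbb R^n$,*
$$d(x,\mathrm{sol})\le C\left[\frac{r_\rho(x)+V(0)^{1/n}}{c}+\Big(\frac{V(c)}{c^{(n-1)/2}}\Big)^{1/n}\right].\tag{15}$$
*The constant $C$ depends only on $n,\Lambda,\beta$. In particular, $c$ may be chosen separately for each $x$.*

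*Proof.* Fix $\lambda\in W$. In this proof, constants depend only on $n,\Lambda,\beta$. By (14), $H$ is a bi-Lipschitz bijection, and $G=R\circ H^{-1}$ is $L$-Lipschitz with $L=2\Lambda/\beta$. Define $J$ as before and put $b=V(0)^{1/n}<\infty$. Since $M\le\Lambda^2/2$ and $V(c)<\infty$, we have $c\le\Lambda^2$.

Let $e$ be a unit vector. For almost every $w=H(x)$, Lemma 2.3 gives
$$\langle DG(w)e,e\rangle\ge M(x)\|DH(x)^{-1}e\|^2.$$
Thus $\langle DGe,e\rangle$ is at least $c/\Lambda^2$ outside a set of measure at most $\Lambda^nV(c)$. It is nonnegative outside a set of measure at most $\Lambda^nb^n$, and it is at least $-L$ almost everywhere.

For a measurable set $E$ and a ball $B$ of radius $\varepsilon$, Fubini's theorem gives
$$\operatorname*{avg}_{a\in B}\int_{\mathbb R}\mathbf 1_E(a+te)\,dt\le C|E|\varepsilon^{1-n}.$$
We integrate $\langle DGe,e\rangle$ along the segments $[a,a+h]$, where $e=h/\|h\|$, and average over $a\in B$. For both $c'=0$ and $c'=c$ this yields
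$$\operatorname*{avg}_{a\in B}J(a+h,a)\ge\|h\|\Big[\frac{c'\|h\|}{\Lambda^2}-C\big(c'V(c)+b^n\big)\varepsilon^{1-n}\Big].\tag{16}$$

First take $c'=0$ and $B=B(w,\varepsilon)$. The mean in (16) differs from $J(w+h,w)$ by at most $2L\varepsilon\|h\|$. Letting $\varepsilon\downarrow b$, we get $J(w+h,w)\ge-Cb\|h\|$. Hence Lemma 2.4 applies with $\nu=Cb$.

Now fix $w$ and $h\ne0$, and put $d=\|h\|$ and $s=\max\{0,J(w+h,w)/d\}$. Apply (16) with $c'=c$ to the ball $B(w+h/4,\varepsilon)$ and the vector $h/4$, and compare with Lemma 2.4. For $\varepsilon>0$ with $b\le\varepsilon\le d$, we obtain
$$cd\le C_1\Big(s+b+\frac{\varepsilon^2}{d}+cV(c)\varepsilon^{1-n}\Big),$$
where we may assume $C_1\ge\Lambda^2$.

Choose $\varepsilon=d\sqrt{c/(2C_1)}$, which is at most $d$. If $\varepsilon<b$, then $d\le Cb/\sqrt c\le Cb/c$. Otherwise the last display applies, and its third term can be absorbed on the left:
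$$d\le C\,\frac{s+b}{c}+C\,V(c)\,c^{-(n-1)/2}d^{1-n}.$$
In both cases,
$$d\le C\Big[\frac{s+b}c+\big(V(c)c^{-(n-1)/2}\big)^{1/n}\Big].\tag{17}$$

With $w=0$, (17) shows that $\langle G(h),h\rangle/\|h\|\to+\infty$ as $\|h\|\to\infty$. By Brouwer's theorem, $G$ has a zero $H(\bar x)$, and $\bar x\in\mathrm{sol}$ by Proposition 3.1. For $x\neq\bar x$, take $w=H(\bar x)$ and $h=H(x)-H(\bar x)$ in (17). Then $s\le\|R(x)\|$ and $d\ge\beta\|x-\bar x\|$. The infimum over $\lambda\in W$ gives (15). ∎

**Remark 3.4.** The proof of [1, Theorem 3.2] applies its Lipschitz and monotonicity hypotheses to the composite operators $A_i$. Our $L_i$ and $\mu_i$ are written there as $\delta\sigma_i+\eta\varrho_i$ and $\mu_i-\pi_i$.

Monotonicity of $(P_i,p)$ alone would not suffice. Indeed, take $n=m=1$, $p=P_1=I$, $Q_1=0$, $\zeta_1=0$, $\Omega\equiv\mathbb R$ and $\mathcal F(x)=\{x/(1+x^2)\}$. The only solution is $0$, but the residual tends to zero at infinity.

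Under the hypotheses as used in [1], let $W$ consist of the $i$-th vertex. Then (L) holds with $\Lambda=\ell+\rho L_i$, because (1) gives $\kappa_i<\rho\ell L_i/\Lambda\le\Lambda$. By (4), the margin is at least $c_i$. Theorem 3.2 with $K=0$ therefore gives
$$d(x,\mathrm{sol})\le\frac{\ell+\rho L_i}{\rho\mu_i-\kappa_i(\ell+\rho L_i)}\,\|R_i(x)\|\qquad(i=1,\dots,m).$$
This recovers the theorem of [1] with the same constant and without a common solution.

**Theorem 3.5.** *Let $n\ge1$. Consider the problems with $m=1$, $\rho=1$, $\zeta_1=0$ and a strictly monotone couple $(A_1,p)$ that satisfy (L) with $\Lambda=3$ and (14) with $\beta=1$. This class contains problems with $\mathrm{sol}=\{0\}$ and the following properties.*

*(i) For each $q>(n-1)/2$, there is one that satisfies (6) for some $K,c_0$, and for which $\|x\|/r_1(x)^\alpha$ is unbounded near $0$ whenever $\alpha>\gamma$.*

*(ii) There is one that satisfies (6) with $q=(n-1)/2$, and for which $\|x\|/r_1(x)^\alpha$ is unbounded near $0$ for every $\alpha>0$.*

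*(iii) Let $\Phi:(0,\frac12]\to[0,\infty)$ be arbitrary, and put*
$$\omega(r)=\inf_{0<c\le1/2}\max\Big\{\frac rc,\ \Big(\frac{\Phi(c)}{c^{(n-1)/2}}\Big)^{1/n}\Big\}.$$
*For each $r>0$, there is one with $V(0)=0$ and $V\le\Phi$ on $(0,\frac12]$ that has a point $x$ with $r_1(x)\le r$ and $\|x\|\ge\eta_n\omega(r)$. Here $\eta_n>0$ depends only on $n$.*

*(iv) For all $a>0$, $0<c\le\frac12$ and $0<r<a$, there is one with $V(c)\le|B(0,a)|$ that has a point $x$ with $r_1(x)=r$ and $\|x\|=a/c$.*

*In (i)–(iii) one may require either $A_1=p=I$ or $\Omega\equiv\mathbb R^n$.*

*Proof.* We take $\mathcal F(x)=\mathcal T(x)=\{x\}$, $P_1=A_1$, $Q_1=0$ and $p=I$. Fix a unit vector $e$. Let $\varphi:[0,\infty)\to[0,\frac12]$ be continuous and nondecreasing. Assume that on $(0,\infty)$ it is positive and piecewise $C^1$, with $t\varphi'(t)\le1$. Define
$$S(x)=(1-\varphi(\|x\|))x,\qquad U_0(x)=\tfrac12(x+\|x\|e),\qquad U=U_0\circ S.$$

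The matrix $DS$ is symmetric, with eigenvalues among $1-\varphi(t)$ and $1-\varphi(t)-t\varphi'(t)$, where $t=\|x\|$. Hence $\|DS(x)\|\le1-\varphi(\|x\|)$ almost everywhere. So $S$ is nonexpansive, and it is a strict contraction near each nonzero point. Since $U_0$ is nonexpansive, $\|U(x)-U(y)\|<\|x-y\|$ for $x\ne y$.

For $\hat x=x/\|x\|$ and $\|h\|=1$,
$$\|DU_0(x)h\|^2\le\tfrac14\big(2+2\langle\hat x,h\rangle\langle e,h\rangle\big)\le\tfrac14\big(2+\tfrac12\|\hat x+e\|^2\big)=1-\tfrac18\|\hat x-e\|^2.$$
As $S$ preserves directions, it follows that almost everywhere
$$1-\|DU(x)\|\ge\max\big\{\varphi(\|x\|),\ \tfrac1{16}\|\hat x-e\|^2\big\}.\tag{18}$$

Consider the two problems
$$\text{(I)}\quad A_1=I,\ \ \Omega(x)=\{U(x)\};\qquad\qquad\text{(II)}\quad A_1=I-U,\ \ \Omega\equiv\mathbb R^n.$$
In (I), $H=2I$, $Z=0$ and $\kappa=\|DU\|$ almost everywhere. In (II), $H=2I-U$, $Z=U$ and $\kappa=0$. Both problems belong to the stated class, and in both
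$$R=I-U,\qquad\mathrm{sol}=\{0\},\qquad M\ge1-\|DU\|,\qquad r_1(te)=t\varphi(t)\quad(t\ge0).$$
In particular $V(0)=0$.

Put $t_c=\sup\{t:\varphi(t)<c\}$, with $\sup\emptyset=0$. By (18), the set $\{M<c\}$ lies, up to a null set, in a cylinder of length $2t_c$ and radius $4\sqrt c\,t_c$. Therefore
$$V(c)\le C_n\,t_c^{\,n}\,c^{(n-1)/2}.\tag{19}$$

(i) Take $k=2n/(2q+1-n)$ and $\varphi(t)=\min\{1,t^k\}/(k+2)$. Since $n/k+(n-1)/2=q$, (19) gives (6) with $c_0=1/(k+2)$. For $t\le1$ we have $r_1(te)=t^{k+1}/(k+2)$, and $k+1=1/\gamma$.

(ii) Take $\varphi(t)=\frac12\exp(1-1/t)$ on $(0,1]$, with $\varphi(0)=0$ and $\varphi=\frac12$ on $[1,\infty)$. Then $t_c\le1$ for $c\le\frac12$, so (19) gives (6) with $q=(n-1)/2$. The residual $r_1(te)$ vanishes faster than every power of $t$.

(iii) Put $d=\omega(r)\ge2r$ and $c_*=r/d$. Choose $\eta_n\in(0,1]$ with $C_n(2\eta_n)^n\le1$. Let $\varphi=c_*$ on $[0,\eta_nd]$ and $\varphi=\frac12$ on $[2\eta_nd,\infty)$, with $\varphi$ affine in between.

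For $c\le c_*$ we have $V(c)=0$. For $c_*<c\le\frac12$ we have $r/c<d$. The definition of $\omega$ and (19) then give
$$\Phi(c)\ge d^nc^{(n-1)/2}\ge V(c).$$
At $x=\eta_nd\,e$ the residual is $\eta_nr\le r$.

(iv) Put $x_0=(a/c)e$ and
$$R(x)=cx-\max\{0,\ a-r-\|x-x_0\|\}\,e.$$
Use problem (I) with the $2$-Lipschitz mapping $U=I-R$. Outside $B(x_0,a)$ the margin equals $2c$, so $V(c)\le|B(0,a)|$. A nonzero solution would have the form $te$ with $ct=a-r-|t-a/c|$. This is impossible because $ct\ge a-|t-a/c|$. Finally, $r_1(x_0)=r$. ∎

**Remark 3.6.** Consider the problems in the class of Theorem 3.5 with $V(0)=0$ and $V\le\Phi$. By Theorem 3.3 and part (iii), their worst error at residual at most $r$ equals $\omega(r)$, up to factors depending only on $n$. Consequently they admit a uniform error bound that tends to zero with the residual if and only if
$$\inf_{0<c\le1/2}\Phi(c)\,c^{-(n-1)/2}=0.$$
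Part (iv), with $r/a$ and $c$ small, shows that the term $V(0)^{1/n}/c$ cannot be omitted from (15).

## 4. The regularized gap function

In this section and the next, $\mathcal E(r)$ denotes the right side of (7) or (15), according to which theorem applies, with $r$ in place of $r_\rho(x)$. It is nondecreasing in $r$. The comparisons of gap functions below are standard [15, 1], and we include their short proofs.

For $\tau>0$, put
$$\phi_{\lambda,\tau}(x)=\max_{y\in\Omega(x)}\Big\{\langle A_\lambda(x),p(x)-y\rangle+\zeta_\lambda(p(x))-\zeta_\lambda(y)-\frac{\|p(x)-y\|^2}{2\tau}\Big\}.$$
The regularized gap function is $\phi_\rho=\inf_{\lambda\in W}\phi_{\lambda,\rho}$.

**Corollary 4.1.** *Under the hypotheses of Theorem 3.2 or Theorem 3.3, every $x$ with $p(x)\in\Omega(x)$ satisfies*
$$d(x,\mathrm{sol})\le\mathcal E\Big(\sqrt{2\rho\,\phi_\rho(x)}\Big).$$

*Proof.* For $\tau=\rho$, the maximized function is strongly concave with modulus $1/\rho$, and its maximizer is $p(x)-R_\lambda(x)$. Its value at the feasible point $y=p(x)$ is zero. Hence $\phi_{\lambda,\rho}(x)\ge\|R_\lambda(x)\|^2/(2\rho)$, and so $r_\rho(x)^2\le2\rho\phi_\rho(x)$. ∎

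## 5. The D-gap functions

The D-gap function removes the feasibility restriction in Corollary 4.1. For $\tau>\rho$, define
$$\mathcal G_{\tau\rho}(x)=\inf_{\lambda\in W}\big(\phi_{\lambda,\tau}(x)-\phi_{\lambda,\rho}(x)\big).$$

**Corollary 5.1.** *Under the hypotheses of Theorem 3.2 or Theorem 3.3, every $x\in\mathbb R^n$ satisfies*
$$d(x,\mathrm{sol})\le\mathcal E\left(\sqrt{\frac{2\tau\rho}{\tau-\rho}\,\mathcal G_{\tau\rho}(x)}\right).$$

*Proof.* Insert $y=p(x)-R_\lambda(x)$ in the maximum that defines $\phi_{\lambda,\tau}$. This gives
$$\phi_{\lambda,\tau}(x)-\phi_{\lambda,\rho}(x)\ge\frac12\Big(\frac1\rho-\frac1\tau\Big)\|R_\lambda(x)\|^2.$$
Take the infimum over $\lambda\in W$ and apply the relevant theorem. ∎

**Remark 5.2.** In problem (II) of Theorem 3.5, every point is feasible, $\phi_1=\frac12r_1^2$ and $\mathcal G_{\tau1}=\frac12(\tau-1)r_1^2$. Under the hypotheses of Theorem 3.2, the exponent $\gamma/2$ given by the two corollaries is therefore optimal.

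## 6. Conclusions

For problems satisfying (L) with injective Minty mappings, the strong monotonicity, the uniform condition (1) and the common solution required in [1] can all be replaced by the measure condition (6). The critical order is $q=(n-1)/2$, and above it the best Hölder exponent is $(2q+1-n)/(2q+1+n)$.

Under (14), the estimate (15) applies at every level at which $V$ is finite. For nonnegative margins it determines the worst-case error up to a constant factor. The Lipschitz assumption (L) and the use of fixed selections remain, and the constants in general depend on the dimension.
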